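\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{conjecture}{Conjecture}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\hh}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\arccot}{\operatorname{arccot}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\dls}{\operatorname{lim\,sup}^{*}}

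\begin{document}
\title{Pathwise efficiency of collective quantum estimation:\\
a law of the iterated logarithm for confidence sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast confidence sets for a quantum parameter can shrink along a single measurement record, when collective measurements and unlimited quantum memory are allowed. For smooth identifiable i.i.d.~models of finite dimension and constant rank, with compact parameter set, the optimal radius is $\kappa(\theta)\sqrt{2n^{-1}\log\log n}$. This holds for almost every $\theta$, almost surely, outside a set of times of logarithmic density zero, and $\kappa(\theta)$ is the value of a plurisubharmonic extremal problem. One sequential scheme attains this radius while producing a strongly consistent estimator whose truncated risk attains the Holevo bound. For one parameter, $\kappa$ is strictly smaller than the quantum Cram\'er--Rao value $J^{-1/2}$ unless the state commutes with its derivative. For one-parameter pure state models we compute it exactly: $\kappa\approx0.654\,J^{-1/2}$.
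\end{abstract}

\section{Introduction}

In classical statistics, efficiency can be read off a single growing sample. If the observations are i.i.d.~$N(\theta,J^{-1})$, their mean converges almost surely to $\theta$, and its largest excursions have size $J^{-1/2}r_n$, where
\[
 r_n:=\sqrt{\frac{2\log\log n}{n}} .
\]
This precision can be certified from the data. For every $\alpha\in(0,1)$ there are intervals $C_n$ of half-width $(1+o(1))J^{-1/2}r_n$ such that
\begin{equation}\label{eq:cs}
 P_\theta(\theta\in C_n\text{ for all }n)\ge1-\alpha\qquad\text{for all }\theta .
\end{equation}
Such a family is called a \emph{confidence sequence} \cite{DR,Robbins,Howard}. Lower bounds of iterated logarithm type go back to Farrell \cite{Farrell}; see also \cite{DH}. Thus the Fisher information governs both the mean square error and the pathwise precision.

In the quantum domain, the mean square error is well understood. Its asymptotic limit is the Holevo bound \cite{Holevo}, which collective measurements attain \cite{HM,KG,YFG,YCH}. The asymptotic representation theorem of Fujiwara and Yamagata \cite{FY} shows that the bound cannot be improved in the local minimax sense, and recent work carries this theory over to tests \cite{KLY} and to finite samples \cite{Ning}. The collective measurements in these results are designed for a given sample size. Those for different sizes are in general incompatible, so they do not define a sample path. For adaptive measurements on single copies, Fujiwara \cite{Fujiwara} proved strong consistency and asymptotic efficiency. The paper \cite{FY} closes by asking for a corresponding theory for collective measurements.

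The difficulty is that every report disturbs the copies on which later reports will be based. It is not enough to make the disturbance tend to zero. Condition \eqref{eq:cs} concerns error probabilities of order $1/\log n$, and the back action must be controlled at that level.

In this paper we give both the converse part and the direct part of such a theory, for smooth i.i.d.~models of finite dimension and constant rank. We identify the optimal constant $\kappa(\theta)$ in front of $r_n$, up to a null set of parameters and a set of times of logarithmic density zero. We also show that attaining it is compatible with strong consistency and with the Holevo bound. The constant is not determined by the quantum Fisher information, even for one parameter.

It is known that large deviations in quantum estimation need not follow the symmetric logarithmic derivative (SLD) Fisher information; see Hayashi \cite{Hayashi} and Meyer et al.~\cite{Meyer}. Those works, like the confidence regions of \cite{CR}, concern a prescribed sample size. Sequential measurements have been optimized for testing two fixed states \cite{MV,LTT}, and confidence sequences for tomography have been built from the outcomes of single-copy measurements \cite{CBS}. Noncommutative laws of the iterated logarithm \cite{PRS} concern sums of operators rather than measurement records. To our knowledge, the optimal constant over all sequential measurements was not known for any noncommuting model.

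Section \ref{sec:main} states the main results. Section \ref{sec:prelim} collects the tools, and Section \ref{sec:proof} proves the two main theorems. Section \ref{sec:app} evaluates $\kappa$, and Section \ref{sec:concl} concludes. The statements of Sections \ref{sec:prelim} and \ref{sec:app} are proved in Appendices \ref{app:A} and \ref{app:B}.

\section{Main results}\label{sec:main}

Let $\{\rho_\theta:\theta\in\Theta\}$ be a quantum statistical model on a finite dimensional Hilbert space $\cH$. The following condition is assumed throughout.
\begin{itemize}
\item[(R)] $\Theta\subset\R^d$ is compact. On a neighborhood of $\Theta$, the state $\rho_\theta$ is $C^2$ in $\theta$ and has constant rank $s$. The map $\theta\mapsto\rho_\theta$ is injective on $\Theta$, with injective differential.
\end{itemize}
Fix a weight matrix $G>0$ and put $\|h\|^2:=h^\top Gh$. We write $\partial_h\rho=\sum_ih^i\partial_i\rho_\theta$, and denote the SLDs by $L_i$ and the real SLD Fisher information matrix by $J$. A list $X=(X^1,\dots,X^d)$ of observables is \emph{locally unbiased} if $\Tr\rho_\theta X^i=0$ and $\Tr(\partial_j\rho_\theta)X^i=\delta_{ij}$. With $\Sigma(X)_{ij}:=\Tr\rho_\theta X^jX^i$, the Holevo bound $c^{(H)}_G(\theta)$ is the minimum of $\Tr GV$ over locally unbiased $X$ and real symmetric $V\ge\Sigma(X)$.

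\begin{definition}[Sequential scheme]
A \emph{sequential scheme} is a sequence of POVMs $M^{(n)}$ on $\cH^{\otimes n}$ over products $Y_1\times\dots\times Y_n$ of standard Borel spaces such that
\[
 M^{(n+1)}(B\times Y_{n+1})=M^{(n)}(B)\otimes I .
\]
It induces a law $P_\theta$ on infinite records. An estimator $\hat\theta_n\in\R^d$ and a confidence set $C_n\subset\Theta$ are functions of the first $n$ outcomes. The estimator is measurable, and the relation $\theta'\in C_n$ is jointly measurable in $\theta'$ and the record.
\end{definition}

Any apparatus that receives the copies one at a time defines such a scheme, whatever its quantum memory. We measure the precision of $C_n$ by its radius about the true value,
\[
 R_n:=\sup\{\|\theta'-\theta\|:\theta'\in C_n\}\qquad(\sup\emptyset:=0).
\]
Let $\Av_Xx_n:=(\log X)^{-1}\sum_{n\le X}x_n/n$. A set of integers has \emph{logarithmic density zero} if this average of its indicator tends to $0$. We put
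\[
 \dls x_n:=\inf\{c:\{n:x_n>c\}\text{ has logarithmic density zero}\}.
\]

For one parameter, no measurement has Fisher information exceeding $J$ per copy, and measuring the SLD on each copy attains $J$. This suggests the following

\begin{conjecture}
If $d=1$ and $G=1$, every confidence sequence satisfies $\dls R_n/r_n\ge J^{-1/2}$ almost surely on the event in \eqref{eq:cs}, for almost every $\theta$.
\end{conjecture}

The conjecture is false already for a qubit.

\begin{example}
Let $\rho_\theta=\frac12(I+b\cos\theta\,\sigma_z+b\sin\theta\,\sigma_x)$ for $\theta\in[0,1]$, with $0<b\le1$ known. Then $J=b^2$. By Theorem \ref{thm:direct} and Section \ref{sec:app}, there is a confidence sequence whose constant is strictly below $1/b$ at every $\theta$. For $b=1$ the optimal constant is approximately $0.654$. For $b<1$, adaptive measurements on blocks of a fixed size cannot improve on $1/b$, except on a null set of parameters.
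\end{example}

To describe the correct constant, fix $\theta$ and write $\rho_\theta=gg^*$, where $g$ is a matrix with $s$ columns. We regard such matrices as vectors of $\cH\otimes\C^s$, with the Hilbert--Schmidt norm $|\cdot|$, so that $g$ is a purification. Set
\[
 \hh:=g^\perp,\qquad \Pi(Z):=Zg^*+gZ^* .
\]
Thus $\Pi(Z)$ is the first order change of the state when its purification moves by $Z$. In particular $L_ig\in\hh$ and $\Pi(L_ig/2)=\partial_i\rho_\theta$.

A \emph{grid} is a finite list $t=(0=t_0<t_1<\dots<t_K)$. It represents $K$ reporting times. With $\Delta_k:=t_k-t_{k-1}$, define real subspaces of $\hh^K$ by
\[
 W_k:=\{Z=(Z_1,\dots,Z_K):\ \exists h\in\R^d\ \ \Pi(Z_j)=\sqrt{\Delta_j}\,\partial_h\rho\ \text{ for all }j\le k\}.
\]
The vector $h=h(Z)$ is unique, and $h:W_k\to\R^d$ is linear and onto. Let
\[
 E_k(c):=\{Z\in W_k:t_k\|h(Z)\|^2\ge2c^2\},\qquad E(c):=\bigcup_{k=1}^KE_k(c).
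\]
The set $E_k(c)$ consists of the alternatives that the $k$th report must exclude. Its coordinates $Z_{k+1},\dots,Z_K$ are free because a report cannot depend on copies that have not arrived.

\begin{definition}[Pathwise bound]\label{def:kappa}
A \emph{rate function} on a finite dimensional complex Hilbert space is a continuous function $U\ge0$ such that $U(0)=0$ and $|Z|^2-U(Z)$ is plurisubharmonic (psh). We put
\[
 \kappa_t(\theta):=\inf\{c>0:\text{some rate function on }\hh^K\text{ is }\ge1\text{ on }E(c)\},\qquad
 \kappa(\theta):=\sup_t\kappa_t(\theta).
\]
\end{definition}

The choice of $g$ is immaterial, since $g$ is unique up to a unitary factor on the right. The rate function $|Z|^2$ shows that $\kappa$ is bounded on $\Theta$.

\begin{theorem}[Converse part]\label{thm:converse}
Assume {\rm(R)}. For any sequential scheme and any sets $C_n$, the following hold for Lebesgue-almost every $\theta\in\Theta$.
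\begin{itemize}
\item[\rm(i)] $P_\theta$-almost surely on the event $\{\theta\in C_n\text{ for all large }n\}$, we have $\dls R_n/r_n\ge\kappa(\theta)$.
\item[\rm(ii)] If this event has positive probability and $c<\kappa(\theta)$, then $P_\theta(R_n\le c\,r_n)$ does not tend to $1$.
\end{itemize}
\end{theorem}

\begin{theorem}[Direct part]\label{thm:direct}
Assume {\rm(R)} and let $\alpha\in(0,1)$. There is a sequential scheme with estimators $\hat\theta_n$ and confidence sets $C_n$ that has all of the following properties.
\begin{itemize}
\item[\rm(i)] For every $\theta$, $\hat\theta_n\to\theta$ holds $P_\theta$-almost surely.
\item[\rm(ii)] For every $L>0$,
\[
 \limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\Big\{E_\theta\big[L\wedge n\|\hat\theta_n-\theta\|^2\big]-c_G^{(H)}(\theta)\Big\}\le0 .
\]
\item[\rm(iii)] Condition \eqref{eq:cs} holds. Moreover, for every $\theta$, almost surely $\theta\in C_n$ for all large $n$.
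\item[\rm(iv)] For almost every $\theta$, and for every $\theta$ at which $\kappa$ is continuous,
\[
 \dls R_n/r_n\le\kappa(\theta)\quad P_\theta\text{-a.s.},\qquad\text{and}\qquad P_\theta(R_n\le c\,r_n)\to1\quad\text{for all }c>\kappa(\theta).
\]
\end{itemize}
\end{theorem}

The two theorems identify $\kappa$ as the optimal constant. The Holevo bound in (ii) is the local asymptotic minimax bound for the same truncated risk \cite[Theorem 5.6]{FY}. Hence (i) and (ii) answer the closing question of \cite{FY} for models satisfying (R), with efficiency understood in this minimax sense. The function $\kappa$ is continuous for faithful models (Lemma \ref{lem:flat}) and for one-parameter pure state models (Theorem \ref{thm:pure}), so (iv) then holds at every point.

\begin{remark}
Theorem \ref{thm:converse} also bounds point estimators. Suppose that $\sqrt n(\hat\theta_n-\theta)$ is bounded in probability for every $\theta$. Apply (ii) to the balls in $\Theta$ of radius $c\,r_n$ about $\hat\theta_n$, with $c$ rational. It follows that $\limsup_n\|\hat\theta_n-\theta\|/r_n\ge\kappa(\theta)$ almost surely, for almost every $\theta$.
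\end{remark}

\section{Preliminaries}\label{sec:prelim}

This section translates statements about measurements into statements about holomorphic functions. In all proofs we take $G=I$, which a linear change of parameter allows.

\subsection{Polynomial representation of purified blocks}

Divide the copies into blocks of sizes $m_1,\dots,m_K$, and let
\[
 \cF:=\bigotimes_{k=1}^K\operatorname{Sym}^{m_k}(\cH\otimes\C^s).
\]
For a list $u=(u_1,\dots,u_K)$ of unit vectors, $\Psi_u:=\bigotimes_ku_k^{\otimes m_k}$ purifies $\bigotimes_k(u_ku_k^*)^{\otimes m_k}$. We normalize the invariant measure $du$ so that $\int|\Psi_u\rangle\langle\Psi_u|\,du=I$ on $\cF$.

Call an operator on $\bigotimes_k\cH^{\otimes m_k}$ \emph{symmetric} if it is invariant under permutations within blocks. Symmetric operators act on $\cF$. By Schur--Weyl duality, this action is a $*$-homomorphism onto the commutant of $K$ copies of the unitary group of $\C^s$. In particular, every positive element of that commutant comes from a positive symmetric operator. The same duality underlies the random purification channel \cite{TWZ}.

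Given $g$ and $\zeta\in\hh^K$, let $u_k(\zeta)$ be the normalization of $g+\zeta_k/\sqrt{m_k}$, and put $\psi_\zeta:=\Psi_{u(\zeta)}$. We identify $f\in\cF$ antilinearly with the polynomial
\[
 f(\zeta):=\Big\langle f,\ \bigotimes_k(g+\zeta_k/\sqrt{m_k})^{\otimes m_k}\Big\rangle .
\]
For every Borel set $S$ invariant under the phases of the $u_k$, one has
\begin{equation}\label{eq:mu}
 \int_S|\langle f,\Psi_u\rangle|^2du=\int_{u(\zeta)\in S}|f(\zeta)|^2d\mu(\zeta),\qquad
 d\mu\propto\prod_k\Big(1+\frac{|\zeta_k|^2}{m_k}\Big)^{-m_k-\dim\hh-1}d\zeta,
\end{equation}
where $\mu$ is a probability measure. The entire functions in $L^2(\mu)$ are exactly the elements of $\cF$. Monomials are orthogonal, and for one block of size $m$,
\begin{equation}\label{eq:monomial}
 \|(\zeta/\sqrt m)^\gamma\|^2=\gamma!\,(m-|\gamma|)!/m! .
\end{equation}
As the block sizes grow, $\mu$ converges, with all its moments, to the standard complex Gaussian measure.

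\subsection{Rate functions and holomorphic functions}

If $U$ is a rate function, so are $U\wedge b$ and $\lambda^{-2}U(\lambda\,\cdot)$ for $b,\lambda>0$, and so is $U\circ A$ for a complex linear contraction $A$.

\begin{lemma}[Regularization]\label{lem:flat}
If $c>\kappa_t(\theta)$, there are $\eps_0>0$ and a smooth function $U\ge0$ on $\hh^K$ such that $U=0$ near the origin, $U>1+\eps_0$ on $E(c)$, $U$ equals a constant greater than $1+\eps_0$ outside a compact set, and $(1-\eps_0)|Z|^2-U$ is psh. The function $\kappa_t$ is upper semicontinuous. If the model is faithful, $\kappa$ is continuous.
\end{lemma}

The next two lemmas pass from rate functions to holomorphic functions and back.

\begin{lemma}[Approximation]\label{lem:dbar}
Let $U$ be as in Lemma \ref{lem:flat}, and let $a\to\infty$ with $a/m_k\to0$ for each $k$. For polynomials $q\in\cF$ of bounded degree with $\|q\|\le1$, there are $f\in\cF$ such that, uniformly in $q$,
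\[
 \|f-q\|\to0,\qquad\int_{U(\zeta/\sqrt a)>0}|f(\zeta)|^2e^{aU(\zeta/\sqrt a)}d\mu(\zeta)\to0 .
\]
\end{lemma}

\begin{lemma}[Holomorphic criterion]\label{lem:crit}
Suppose that for every $\eps\in(0,1/2)$ there are a sequence of numbers $a\to\infty$ and entire functions $f_a$ on $\hh^K$ with
\begin{gather}
 f_a(0)=1,\qquad\sup_a\int|f_a(\zeta)|^2e^{-(1+\eps)|\zeta|^2}d\zeta<\infty,\label{eq:crit1}\\
 a^{-1}\log|f_a(\sqrt aZ)|^2\le(1+\eps)|Z|^2-1+\eps\qquad(Z\in E(c),\ |Z|^2\le1/\eps).\label{eq:crit2}
\end{gather}
Then $\kappa_t(\theta)\le c$.
\end{lemma}

A confidence sequence will provide \eqref{eq:crit2} only at most points. The following form of the two-constants theorem removes the exceptions.

\begin{lemma}\label{lem:remez}
Let $v_N$ be psh functions on $\hh^K$, locally uniformly bounded above. Let $O$ be a relatively open subset of a real subspace, and let $\varphi$ be continuous. If the Lebesgue measure in $O$ of $\{v_N>\varphi\}$ tends to zero, then $\limsup_N\sup_{O'}(v_N-\varphi)\le0$ for every compact $O'\subset O$.
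\end{lemma}

\subsection{Nearly efficient estimators on finitely many copies}

We need the known achievability of the Holevo bound in a locally uniform form.

\begin{lemma}\label{lem:holevo}
Let $\delta>0$. Every point of $\Theta$ has a neighborhood $O$ and an integer $m$ with the following property. For each $p\in O$ there is an estimator $x_p$ on $m$ copies such that, uniformly in $\theta,p\in O$,
\[
 E_\theta x_p=\theta+O(\|\theta-p\|^2),\qquad m\,E_\theta\|x_p-E_\theta x_p\|^2\le c_G^{(H)}(\theta)+\delta .
\]
\end{lemma}

\section{Proofs of Theorems \ref{thm:converse} and \ref{thm:direct}}\label{sec:proof}

Throughout this section $a:=\log\log N$. Given a grid, we put $n_k:=\lfloor t_kN\rfloor$ and $m_k:=n_k-n_{k-1}$.

\subsection{The converse part}

A true parameter can be excluded for the first time only once. At most scales $N$, the probability that this happens near time $N$ is therefore at most about $e^{-a}$. Step 1 localizes this observation by averaging over $\theta$, as in the classical treatment of superefficiency \cite[Section 8.6]{Vaart}. Step 2 extracts a holomorphic function from the measurement, and Step 3 returns to sample paths.

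\begin{proof}[Proof of Theorem \ref{thm:converse}]
The event of eventual coverage is the union over $n_0$ of the events $\{\theta\in C_n\text{ for all }n\ge n_0\}$. Fix $n_0$, and replace $C_n$ by $\bigcap_{n_0\le m\le n}C_m$ for $n\ge n_0$. This does not increase $R_n$. We may thus assume that $C_n$ decreases to a set $C_\infty$, and work on the event $\{\theta\in C_\infty\}$. Only large $N$ are considered.

\medskip\noindent\textbf{Step 1.}
Put $N^-:=\lfloor N/a^2\rfloor$, $N^+:=\lfloor aN\rfloor$, and $\theta_h:=\theta+h\sqrt{a/N}$. Let
\[
 \beta_N(\theta'):=P_{\theta'}(\theta'\in C_{N^-}\setminus C_{N^+}),
\]
with $\beta_N=0$ outside $\Theta$, and define
\[
 \delta_N(\theta):=\frac{e^a}{a^{d+1}}\int_{\|h\|\le a}\beta_N(\theta_h)\,dh
 +\int_{\R^d}P_\theta(\theta\in C_\infty,\ \theta_h\notin C_{N^-})\,e^{-\|h\|}dh .
\]
We claim that $\Av_X\int_\Theta\delta_N\,d\theta\to0$.

A given time belongs to $(N^-,N^+]$ only for $N$ in a range of logarithmic length $O(\log a)$. Applying this to the time of first exclusion gives $\sum_N(Na)^{-1}\int\beta_N<\infty$. The integral over $\theta$ of the first term of $\delta_N$ is $O(a^{-1}\log N\int\beta_N)$. Its logarithmic average tends to zero by dominated convergence.

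For the second term, fix $h$ and an integer $m$. The laws of the first $N^-$ outcomes under $\theta$ and $\theta_h$ differ in total variation by $O(\sqrt{N^-a/N})=o(1)$, as is seen from the purifications. Hence
\[
 P_\theta(\theta\in C_\infty,\ \theta_h\notin C_{N^-})\le P_\theta(\theta\in C_m,\ \theta_h\notin C_m)+P_{\theta_h}(\theta_h\in C_m\setminus C_\infty)+o(1).
\]
Integrate over $\theta$. The first term tends to zero as $N\to\infty$, because translations are continuous in $L^1$ and the laws of the first $m$ outcomes are all bounded by the finite measure $\Tr M^{(m)}$. The second tends to zero as $m\to\infty$, uniformly in $N$. Dominated convergence in $h$ proves the claim.

Consequently there is a sequence $X_i\to\infty$ such that, for almost every $\theta$,
\begin{equation}\label{eq:good}
 \Av_{X_i}\delta_N(\theta)\to0 .
\end{equation}
Fix such a $\theta$, a number $0<c<\kappa(\theta)$, and a grid with $\kappa_t(\theta)>c$. Let
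\[
 A_N:=\{R_{n_k}\le c\,r_{n_k}\text{ for }k=1,\dots,K\}.
\]

\medskip\noindent\textbf{Step 2.}
We show that $P_\theta(A_N,\ \theta\in C_\infty)\to0$ along every sequence $N\to\infty$ on which $\delta_N(\theta)\to0$. Suppose instead that this probability is at least $p_0>0$ along such a sequence. Fix $c<c'<c''<\kappa_t(\theta)$ and $\eps\in(0,1/2)$, and put
\[
 O_k:=\{Z\in W_k:t_k\|h(Z)\|^2>2c'^2,\ |Z|^2<2/\eps\}.
\]

Let $Z\in O_k$ and $h=h(Z)$. On the first $n_k$ copies, the reduced state of $\psi_{\sqrt aZ}$ is within $O(a/\sqrt N)$ of $\rho_{\theta_h}^{\otimes n_k}$ in trace norm, uniformly in $Z$. To see this, choose a local $C^2$ factorization $\rho_{\theta'}=g_{\theta'}g_{\theta'}^*$, which exists because the rank is constant. Since $g$ has full column rank, the kernel of $\Pi$ on $\cH\otimes\C^s$ is $\{igB:B=B^*\}$. Thus $Z_j/\sqrt{\Delta_j}=\partial_hg+igB_j$ for $j\le k$, with bounded Hermitian $B_j$, and
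\[
 u_j(\sqrt aZ)=g_{\theta_h}\exp(i\sqrt{a/N}B_j)+O(a/N).
\]
Taking tensor powers multiplies the trace distance by $O(\sqrt N)$.

Let $y$ denote the first $N^-$ outcomes. Let $T_y\ge0$ be the density of the matrix valued measure $B\mapsto M^{(n_K)}(A_N\cap\{y\in B\})$ with respect to its trace $\lambda$. Put $q_\zeta(y):=\langle\psi_\zeta,T_y\psi_\zeta\rangle$. Then $Q:=q_0\lambda$ is the law of $y$ under $P_\theta$ restricted to $A_N$. For $q_0(y)>0$, let $f_y$ be the projection of $T_y\psi_0/q_0(y)$ onto $\cF$. The Schwarz inequality gives
\[
 f_y(0)=1,\qquad|f_y(\zeta)|^2\le e^{|\zeta|^2}q_\zeta(y)/q_0(y).
\]
Since $\int q_\zeta\,d\lambda\le1$, we obtain
\begin{equation}\label{eq:L2}
 \int Q(dy)\int|f_y(\zeta)|^2e^{-(1+\eps)|\zeta|^2}d\zeta\le\int e^{-\eps|\zeta|^2}d\zeta .
\end{equation}

For $Z\in O_k$ and large $N$, the event $A_N$ implies $\theta_{h(Z)}\notin C_{n_k}$. The event $\{\theta_{h(Z)}\in C_{N^-}\setminus C_{n_k}\}$ involves only the first $n_k$ copies. Therefore
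\[
 \int_{\{y:\ \theta_{h(Z)}\in C_{N^-}\}}|f_y(\sqrt aZ)|^2e^{-a|Z|^2}Q(dy)\le\beta_N(\theta_{h(Z)})+O(a/\sqrt N).
\]
The integral of the right side over $O_k$ is $O(a^{d+1}e^{-a})$, by the first term of $\delta_N$.

Apply Markov's inequality to this estimate and to \eqref{eq:L2}. Outside a set of $y$ of $Q$-measure at most $p_0/2+o(1)$, the functions $f_y$ satisfy \eqref{eq:crit1} with a common bound, and
\begin{equation}\label{eq:small}
 a^{-1}\log|f_y(\sqrt aZ)|^2\le|Z|^2-1+\eps/2
\end{equation}
holds on each set $\{Z\in O_k:\theta_{h(Z)}\in C_{N^-}\}$ up to a subset of measure $o(1)$. By the second term of $\delta_N$, the sets $\{Z\in O_k:\theta_{h(Z)}\notin C_{N^-}\}$ have measure $o(1)$ for all $y$ in a set of $Q$-measure at least $p_0-o(1)$.

For each large $N$ we can thus choose one $y$ for which \eqref{eq:crit1} holds and \eqref{eq:small} holds on every $O_k$ up to measure $o(1)$. By \eqref{eq:crit1}, the left side of \eqref{eq:small} is locally uniformly bounded above. Lemma \ref{lem:remez} yields \eqref{eq:crit2} with $c''$ in place of $c$. As $\eps$ was arbitrary, Lemma \ref{lem:crit} gives $\kappa_t(\theta)\le c''$, a contradiction.

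\medskip\noindent\textbf{Step 3.}
Step 2 and \eqref{eq:good} imply $\Av_{X_i}P_\theta(A_N,\ \theta\in C_\infty)\to0$. For any event $F\subset\{\theta\in C_\infty\}$,
\[
 P_\theta(F)\le P_\theta(A_N,\ \theta\in C_\infty)+\sum_kP_\theta(F,\ R_{n_k}>c\,r_{n_k}).
\]
Each map $N\mapsto n_k$ has bounded multiplicity, and $n_k$ is comparable to $N$. Hence $\Av_XP_\theta(F,\ R_n>c\,r_n)\to0$ forces $P_\theta(F)=0$. Taking $F=\{\theta\in C_\infty\}$ proves (ii). For (i), let $F$ be the part of $\{\theta\in C_\infty\}$ on which $\{n:R_n>c\,r_n\}$ has logarithmic density zero. Bounded convergence shows that $P_\theta(F)=0$. Finally let $c\uparrow\kappa(\theta)$ along a sequence.
\end{proof}

\subsection{The direct part}

We first construct a scheme for a finite range of sample sizes, which we call an epoch.

\begin{proposition}\label{prop:epoch}
Given $\eps\in(0,1)$ and $H>1$, there is a grid $t$ with the following property. For every continuous function $c>\kappa_t$ on $\Theta$ and all sufficiently large $N$, some sequential scheme has outputs $(\hat\theta_m,C_m)$, $N\le m\le HN$, such that for all $\theta\in\Theta$:
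\begin{itemize}
\item[\rm(a)] $P_\theta(\theta\notin C_m\text{ for some }m)\le a^{-2}e^{-a}$;
\item[\rm(b)] $P_\theta\big(R_m\le(1+\eps)c(\theta)\sqrt{2a/m}\text{ for all }m\big)\ge1-\eps$;
\item[\rm(c)] $E_\theta[\eps^{-1}\wedge m\|\hat\theta_m-\theta\|^2]\le c_G^{(H)}(\theta)+\eps$ for each $m$;
\item[\rm(d)] $P_\theta(\max_m\|\hat\theta_m-\theta\|>N^{-1/4})\le N^{-1/4}$.
\end{itemize}
\end{proposition}

Step 1 below gives a nearly efficient measurement on each block. Step 2 modifies its effects by a penalty on the parameters to be excluded, in a way that can be carried out sequentially. Step 3 proves coverage. Step 4 shows that the modification hardly changes the outcome law at the true parameter.

\begin{proof}
\textbf{Step 1.}
Let $\delta>0$ be small, depending only on $\eps$, $H$ and the model. Take $t_k=1+(k-2)\delta$ for $1\le k\le K$, with $t_K\ge H$. Use the first $\lfloor\delta N\rfloor$ copies for a pilot estimate, and divide the following copies into blocks of sizes $m_k$. At time $m\in[N,HN]$, the last completed block $k$ satisfies $t_kN\ge(1-2\delta)m$. Blocks not completed by time $HN$ play no part in the outputs.

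Apply a fixed informationally complete POVM to each pilot copy, and let $p\in\Theta$ be a minimum distance estimate. By (R), the map $\theta\mapsto\rho_\theta$ has a Lipschitz inverse, so $E_\theta\|p-\theta\|^2=O(1/N)$ uniformly. Fix $b$ such that $P_\theta(\|p-\theta\|>b/\sqrt N)\le\delta$.

Given $p$, define a POVM $M_k$ on block $k$ as follows. Permute the block at random and keep $\lfloor(1-\delta)m_k\rfloor$ copies. Apply the estimator $x_p$ of Lemma \ref{lem:holevo} to as many disjoint groups of them as possible, and let $\bar x_k$ be the average. Here we use a finite cover of $\Theta$ by neighborhoods from that lemma, and select a member containing a ball of fixed radius about $p$. Round $\sqrt N(\bar x_k-p)$ to the nearest point $y_k$ of a finite $\delta$-net $Y$ of a large ball. With probability $\delta/K$, replace $y_k$ by a uniformly chosen point of $Y$. The set $Y$ does not depend on $N$. The effects are symmetric and satisfy
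\begin{equation}\label{eq:lower}
 M_k(y_k)\ge\frac{\delta}{K|Y|}\,I .
\end{equation}
After block $k$, the estimate is
\begin{equation}\label{eq:est}
 p+\frac1{\sqrt N}\sum_{j\le k}\frac{\Delta_j}{t_k}\,y_j .
\end{equation}

Suppose that $\|p-\theta\|\le b/\sqrt N$. The unrounded average $\sum_{j\le k}\Delta_j\bar x_j/t_k$ has bias $O(1/N)$ and total variance at most $(c_G^{(H)}(\theta)+\delta+o(1))/((1-\delta)t_kN)$. By Chebyshev's inequality, the ball can be chosen so that some $\sqrt N(\bar x_j-p)$ falls outside it with probability at most $\delta$. Inside the ball, rounding changes $\sqrt m$ times the estimate by at most $\delta\sqrt H$. For small $\delta$, the product measurement therefore satisfies (c) with $c_G^{(H)}(\theta)+\eps/2$ on the right side.

\medskip\noindent\textbf{Step 2.}
The $k$th report should exclude
\[
 \Theta_k:=\{\theta'\in\Theta:t_kN\|\theta'-p\|^2\ge2a\,c(p)^2\}.
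\]
Let $S_k$ be the set of lists $u$ for which there is $\theta'\in\Theta_k$ such that each $u_j$, $j\le k$, is within $m_j^{-1/2}$ of some purification of $\rho_{\theta'}$ in $\cH\otimes\C^s$. Define
\[
 B_k:=a^3e^a\int_{S_k}|\Psi_u\rangle\langle\Psi_u|\,du .
\]
This operator acts on the first $k$ blocks only, and commutes with the unitary groups of the purifying spaces. It thus comes from a positive symmetric operator on those blocks, which we also call $B_k$. Put $T_\emptyset:=1$ and
\begin{equation}\label{eq:T}
 T_{y_1\dots y_k}:=\Big[\big(T_{y_1\dots y_{k-1}}\otimes M_k(y_k)\big)^{-1}+B_k\Big]^{-1}.
\end{equation}
Then $0<T_{y_1\dots y_k}\le T_{y_1\dots y_{k-1}}\otimes M_k(y_k)$. Hence the Kraus operators
\[
 T_{y_1\dots y_k}^{1/2}\big(T_{y_1\dots y_{k-1}}^{-1/2}\otimes I\big)\qquad(y_k\in Y)
\]
can be completed to an instrument by one further outcome, called failure. When block $k$ is complete, we apply this instrument to all $k$ blocks. The effect of the record $y_1\dots y_k$ is then $T_{y_1\dots y_k}$. As long as no failure has occurred, we report \eqref{eq:est} and $\Theta\setminus\Theta_k$. After a failure we report $p$ and $\Theta$.

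The estimate is always within $O(N^{-1/2})$ of $p$. Chebyshev's inequality for $p$ gives (d).

\medskip\noindent\textbf{Step 3.}
Fix any $p$, and suppose that $\theta\in\Theta_k$. Use the polynomial representation at a purification $g$ of $\rho_\theta$. If $|\zeta_j|\le1$ for all $j$, then $u(\zeta)\in S_k$. By \eqref{eq:mu} and the sub-mean value inequality,
\[
 \langle f,B_kf\rangle\ge a^3e^a\,\mu\big(\max_j|\zeta_j|\le1\big)\,|f(0)|^2 .
\]
Since $T_{y_1\dots y_k}\le(I+B_k)^{-1}$, we obtain
\[
 \langle\psi_0,T_{y_1\dots y_k}\psi_0\rangle\le\sup_{0\ne f\in\cF}\frac{|f(0)|^2}{\langle f,(I+B_k)f\rangle}=O(a^{-3}e^{-a}).
\]
Summing over the boundedly many records proves (a).

\medskip\noindent\textbf{Step 4.}
We show that the conditional probability of failure tends to zero, uniformly over $\|p-\theta\|\le b/\sqrt N$. By compactness, it suffices to consider sequences $\theta_N\to\theta_*$ and $p_N=\theta_N+O(N^{-1/2})$. Choose purifications of $\rho_{\theta_N}$ converging to one of $\rho_{\theta_*}$, and identify the corresponding spaces $\hh$ by unitaries tending to the identity. We use the polynomial representation at $\theta_N$. Let $U$ be given by Lemma \ref{lem:flat} for $\theta_*$ and $c(\theta_*)$.

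For large $N$,
\begin{equation}\label{eq:tube}
 u(\sqrt aZ)\in S_k\quad\Longrightarrow\quad U(Z)>1+\eps_0 .
\end{equation}
Otherwise there are counterexamples $Z^{(N)}$, with parameters $\theta'_N\in\Theta_k$, converging along a subsequence to a point $Z$ of the compact set $\{U\le1+\eps_0\}$. Comparing reduced states gives
\[
 \rho_{\theta'_N}-\rho_{\theta_N}=\sqrt{a/m_j}\,\big(\Pi(Z_j)+o(1)\big)\qquad(j\le k).
\]
By (R), the vectors $\sqrt{N/a}\,(\theta_N'-\theta_N)$ are bounded. Any limit point $h$ satisfies $\Pi(Z_j)=\sqrt{\Delta_j}\,\partial_h\rho$ and $t_k\|h\|^2\ge2c(\theta_*)^2$. So $Z\in E(c(\theta_*))$, which is impossible.

For $y=(y_1,\dots,y_K)$, write $M_y:=\bigotimes_kM_k(y_k)$. The vectors $M_y\psi_0$ can be approximated, uniformly in $N$, by polynomials of bounded degree. Indeed, $M_k(y_k)$ is the symmetrization of an effect $E$ on $m'\le(1-\delta)m_k$ copies. The polynomial of $M_k(y_k)g^{\otimes m_k}$ is therefore $\langle Eg^{\otimes m'},(g+z)^{\otimes m'}\rangle$, where $z=\zeta_k/\sqrt{m_k}$. As a polynomial in $z$ it has norm at most one in $\operatorname{Sym}^{m'}$. By \eqref{eq:monomial}, its part of degree $j$ has squared norm at most $(m'/m_k)^j\le(1-\delta)^j$ in $\operatorname{Sym}^{m_k}$.

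Given $\eta>0$, Lemma \ref{lem:dbar} and \eqref{eq:tube} now provide $f\in\cF$ with
\[
 \|f-M_y\psi_0\|\le\eta+o(1),\qquad\langle f,B_kf\rangle\to0\quad(1\le k\le K).
\]
Iterating \eqref{eq:T} and using \eqref{eq:lower}, we have $T_y^{-1}\le M_y^{-1}+\Lambda\sum_kB_k$ and $M_y^{-1}\le\Lambda I$, with $\Lambda$ independent of $N$. Hence
\begin{align*}
 \langle\psi_0,T_y\psi_0\rangle&\ge2\re\langle f,\psi_0\rangle-\langle f,T_y^{-1}f\rangle\\
 &\ge\langle\psi_0,M_y\psi_0\rangle-\Lambda\|f-M_y\psi_0\|^2-\Lambda\sum_k\langle f,B_kf\rangle .
\end{align*}
Since $T_y\le M_y$ and $\eta$ is arbitrary, the law of the record differs from that of the product measurement by $o(1)$ in total variation. In particular the failure probability tends to zero, and (c) follows from Step 1.

If there is no failure and $\|p-\theta\|\le b/\sqrt N$, then $R_m\le c(p)\sqrt{2a/(t_kN)}+b/\sqrt N$. The function $c$ is positive and continuous on $\Theta$, and $a\to\infty$. This proves (b) for small $\delta$.
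\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
For each integer $\ell\ge2$, let $t^{(\ell)}$ be the grid of Proposition \ref{prop:epoch} for $\eps=1/\ell$ and $H=e^{\ell+2}$. Define the continuous function
\[
 c_\ell(\theta):=\frac1\ell+\sup_{\theta'\in\Theta}\{\kappa_{t^{(\ell)}}(\theta')-\Lambda_\ell\|\theta-\theta'\|\}.
\]
By upper semicontinuity, the supremum decreases to $\kappa_{t^{(\ell)}}(\theta)$ as $\Lambda_\ell\to\infty$. Choose $\Lambda_\ell\ge\ell$ so that $c_\ell\le\kappa+2/\ell$ outside a set of measure $2^{-\ell}$. Then
\begin{equation}\label{eq:cl}
 \limsup_{\ell\to\infty}c_\ell(\theta)\le\kappa(\theta)
\end{equation}
almost everywhere, and also at every continuity point of $\kappa$. Call the scheme of Proposition \ref{prop:epoch} for $c_\ell$ the scheme of level $\ell$.

Let $\ell_j\uparrow\infty$ be integers with $\ell_0=2$, $\ell_{j+1}\le\ell_j+1$, and $\ell_j=O(\log j)$. Let $\varphi$ be continuous on $[0,\infty)$ with slope $\ell_j$ on $[j,j+1]$. Take $\varphi(0)$ so large, and the growth of $\ell_j$ so slow, that level $\ell_j$ is available for all $N\ge e^{\varphi(j)}$. Draw $\xi$ uniformly from $[0,1]$, and put $N_j:=\lceil e^{\varphi(j+\xi)}\rceil$. For large $\varphi(0)$ we have $2N_j<N_{j+1}<e^{\ell_j+2}N_j$.

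Epoch $j$ runs the scheme of level $\ell_j$, with $N=N_j$, on copies $N_j+1,\dots,N_{j+1}$. At times $2N_j\le n\le N_{j+1}$ we report its output for $m=n-N_j$. At all other times we report $\Theta$ and the most recent estimate, starting from an arbitrary one.

Since $\log N_j\ge\varphi(0)+2j$, the bounds in (a) have sum at most $\alpha$ for large $\varphi(0)$. The bounds in (d) are summable as well. The union bound and the Borel--Cantelli lemma give (iii) and (i).

Call a time $n$ in epoch $j$ \emph{early} if $n<\ell_jN_j$. For a fixed $n$, this occurs for a set of $\xi$ of measure $O(\ell^{-1}\log\ell)$, where $\ell$ is the slope of $\varphi$ near $\varphi^{-1}(\log n)$. This measure tends to zero. At times that are not early, $m\ge(1-1/\ell_j)n$. Thus (c) gives (ii). At the same times, the event in (b) implies
\[
 R_n/r_n\le(1+1/\ell_j)(1-1/\ell_j)^{-1/2}c_{\ell_j}(\theta).
\]
Together with \eqref{eq:cl}, this proves the second assertion of (iv).

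Epoch $j$ has logarithmic length $\ell_j+O(1)$, of which the early times occupy $\log\ell_j$. They therefore have logarithmic density zero. Given $\xi$, the epochs are independent, and the event in (b) fails in epoch $j$ with probability at most $1/\ell_j$. Since $\sum_j\ell_j^2/j^2<\infty$, Kolmogorov's strong law shows that the epochs in which it fails almost surely occupy a set of logarithmic density zero. This proves the first assertion of (iv).
\end{proof}

\section{Applications}\label{sec:app}

We now evaluate the bound. Condition (R) remains in force, and $G=1$ whenever $d=1$.

\subsection{$\cD$-invariant models}

Holevo's commutation operator is defined by $\rho\,\cD X+(\cD X)\rho=i(\rho X-X\rho)$, modulo operators annihilated by $\rho$ on both sides. A model is \emph{$\cD$-invariant} at $\theta$ if the real span of its SLDs is invariant under $\cD$. The identity
\begin{equation}\label{eq:D}
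 \Pi(iXg)=-\Pi((\cD X)g)
\end{equation}
shows how $\cD$ enters Definition \ref{def:kappa}: it is induced by the complex structure of $\hh$.

\begin{theorem}\label{thm:Dinv}
For every locally unbiased $X$, the number $\kappa(\theta)^2$ is at most the largest eigenvalue of $\sqrt G\,\Sigma(X)\sqrt G$. If the model is $\cD$-invariant at $\theta$, equality holds for $X^i=\sum_j(J^{-1})^{ij}L_j$.
\end{theorem}

This determines $\kappa$ for full tomography of states of any given rank. For the two-parameter pure qubit model, at a point where $G=J$, we get $\kappa^2=2$.

\subsection{One-parameter models and collective measurements}

Example 2.1 of \cite{FY} exhibits a measurement on a one-parameter model whose limit cannot be represented in the classical Gaussian shift of the SLD. That feature has no effect on the minimax mean square error. The next theorem shows that a failure of $\cD$-invariance always affects the pathwise precision of a one-parameter model.

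\begin{theorem}\label{thm:dichotomy}
If $d=1$, then $\kappa(\theta)\le J^{-1/2}$, with equality if and only if $\rho_\theta$ commutes with $d\rho_\theta/d\theta$.
\end{theorem}

For faithful states, this gain is out of reach of adaptive schemes such as that of \cite{Fujiwara}.

\begin{proposition}\label{prop:adaptive}
Let $d=1$ and let the model be faithful. Suppose that a scheme measures successive blocks of a fixed size, chooses each POVM from the earlier outcomes, and keeps no quantum memory between blocks. Then Theorem \ref{thm:converse} holds for this scheme with $J^{-1/2}$ in place of $\kappa$.
\end{proposition}

\subsection{The constant for one-parameter pure state models}

\begin{theorem}\label{thm:pure}
If $d=1$ and the states are pure, then $\kappa(\theta)=c_*J^{-1/2}$, where
\[
 c_*:=\sqrt{\frac{2}{9\pi I_*}},\qquad
 I_*:=\int_0^1\sigma^2\arccot\Big[\frac2\pi\Big(\frac{\sigma}{1-\sigma^2}+\artanh\sigma\Big)\Big]d\sigma .
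\]
\end{theorem}

Numerical quadrature gives $I_*\approx0.1653$ and $c_*\approx0.654$. A given small radius thus corresponds to about $43\%$ of the copies suggested by the Cram\'er--Rao constant.

\section{Conclusions}\label{sec:concl}

For i.i.d.~models satisfying (R), one sequential collective measurement is strongly consistent, attains the Holevo bound, and yields confidence sets of optimal radius in the sense of Theorems \ref{thm:converse} and \ref{thm:direct}. The two notions of efficiency are compatible, but different quantities govern them. In a faithful one-parameter model whose states do not commute with their derivatives, collective measurements improve the radius at leading order, although they do not improve the asymptotic mean square error.

Some questions remain. Our scheme has an exceptional set of times, and we have not determined the optimal constant for the ordinary upper limit of $R_n/r_n$. For that quantity $\kappa$ is only a lower bound. Outside the cases of Theorems \ref{thm:Dinv} and \ref{thm:pure}, our formula for $\kappa$ is variational. The instruments \eqref{eq:T} are explicit, but we make no claim about their computational cost or their performance at moderate sample sizes. It would also be interesting to treat the non-i.i.d.~models of \cite{FY}, where independent epochs need not be available.

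\appendix

\section{Proofs of the lemmas in Section \ref{sec:prelim}}\label{app:A}

\subsection{Proof of Lemma \ref{lem:flat}}

Rescaling a rate function for some $c'\in(\kappa_t,c)$ gives a rate function $U_0\ge(c/c')^2$ on $E(c)$. For small $\eta>0$, the function
\[
 U_1:=\big((1-2\eta)U_0+\eta|Z|^2\big)\wedge(1+2\eta)
\]
equals $1+2\eta$ on $E(c)$ and outside a compact set. It is uniformly continuous, it vanishes only at $0$, and $(1-\eta)|Z|^2-U_1$ is psh. Mollify $U_1$, translate a minimizer to the origin, and subtract the minimum. The resulting smooth function $U_2\ge0$ can be made uniformly as close to $U_1$ as we wish, and its complex Hessian is at most $1-\eta$. Near the origin, $U_2=O(|Z|^2)$ and $\nabla U_2=O(|Z|)$.

Let $\chi:\R\to[0,1]$ be smooth, zero on $(-\infty,-2]$ and one on $[-1,\infty)$. Put $U:=\chi(\delta\log|Z|)\,U_2$. Its complex Hessian is $\chi$ times that of $U_2$, plus $O(\delta)$. For small $\delta$, it has the required properties with $\eps_0=\eta/2$.

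Let $\theta_n\to\theta$, and identify the spaces $\hh$ by unitaries tending to the identity. Every limit point of the sets $E(c)$ at $\theta_n$ lies in the set $E(c)$ at $\theta$. For large $n$ these sets therefore miss the compact set $\{U\le1\}$, and $\kappa_t(\theta_n)\le c$. This is upper semicontinuity.

Suppose now that the model is faithful, so that $g$ is invertible. Then $\hh=\hh_0\oplus i\hh_0$ with $\hh_0:=\hh\cap\{gB:B=B^*\}$. The map $\Pi$ vanishes on $i\hh_0$ and maps $\hh_0$ isomorphically onto the traceless Hermitian matrices. For $\theta'$ near $\theta$, choose a real linear map $A$ of those matrices, close to the identity, with $A\partial_i\rho_\theta=\partial_i\rho_{\theta'}$. It lifts to a complex linear map $\tilde A:\hh_\theta\to\hh_{\theta'}$ with $\Pi_{\theta'}\tilde A=A\Pi_\theta$, and the norms of $\tilde A^{\pm1}$ tend to one as $\theta'\to\theta$. For every grid, $\tilde A$ maps $E(c)$ at $\theta$ onto $E(c)$ at $\theta'$. Composing rate functions with $\tilde A/\|\tilde A\|$ gives $\kappa(\theta)\le\|\tilde A\|\kappa(\theta')$. The same argument applies to $\tilde A^{-1}$, and continuity follows.\qed

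\subsection{Proof of Lemma \ref{lem:dbar}}

We use H\"ormander's estimate \cite[Lemma 4.4.1]{Hormander}. If the complex Hessian of a smooth function $\Phi$ on $\C^n$ is bounded below by a positive continuous function $\lambda$, and $\omega$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial v=\omega$ has a solution with $\int|v|^2e^{-\Phi}\le2\int\lambda^{-1}|\omega|^2e^{-\Phi}$, provided the right side is finite.

Define $\Phi$ by $e^{-\Phi}d\zeta=e^{aU(\zeta/\sqrt a)}d\mu$. Let $U$ be constant outside the ball of radius $R$. Since $a/m_k\to0$, the complex Hessian of $\Phi$ is eventually at least $\eps_0/2$ on $|\zeta|\le R\sqrt a$. It is positive definite elsewhere too.

Let $\chi$ be a smooth cutoff, equal to one near $0$ and supported in a ball on which $U=0$. Put $\chi_a(\zeta):=\chi(\zeta/\sqrt a)$ and $\omega:=q\,\bar\partial\chi_a$. We obtain $v$ with
\[
 \int|v|^2e^{aU(\zeta/\sqrt a)}d\mu=O(1/a).
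\]
The function $f:=\chi_aq-v$ is entire and lies in $L^2(\mu)$, so $f\in\cF$. It equals $-v$ where $U>0$. Finally $\|(1-\chi_a)q\|_{L^2(\mu)}\to0$ uniformly, because the coefficients of $q$ are bounded by \eqref{eq:monomial} and each moment of $\mu$ stays bounded.\qed

\subsection{Proof of Lemma \ref{lem:crit}}

We combine dilates of $f_a$ to bring it close to the constant $1$. A related device, with loss channels in place of dilations, appears in Lami \cite{Lami}.

Let $\Gamma$ bound the squared norms of the $f_a$ in the Gaussian probability measure proportional to $e^{-(1+\eps)|\zeta|^2}d\zeta$. The sequences $(\lambda^j)_{j\ge0}$ with $1-\eps<\lambda<1$ span a dense subspace of $c_0$, because a power series that vanishes on an interval is zero. So there are finitely many such $\lambda_i$ and real numbers $b_i$, independent of $a$, with
\[
 \sum_ib_i=1,\qquad\sum_ib_i\lambda_i=0,\qquad\Big|\sum_ib_i\lambda_i^j\Big|^2\le\frac1{2\Gamma}\quad(j\ge2).
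\]
The first two conditions can be met exactly by a small correction involving two of the sequences.

Put $\tilde f(\zeta):=\sum_ib_if_a(\lambda_i\zeta)$. Homogeneous parts are orthogonal, so $\tilde f-1$ has squared norm at most $1/2$. It contains only degrees at least two. With $x=(1+\eps)|\zeta|^2$, the reproducing kernel of the Fock space gives
\[
 |\tilde f(\zeta)|\le1+\sqrt{(e^x-1-x)/2}\le e^{x/2}.
\]
The last inequality follows by comparing Taylor coefficients with those of $(e^{x/2}-1)^2$. Let $b:=(1-2\eps)/(1+2\eps)$ and
\[
 U(Z):=\Big(|Z|^2-\frac{\log|\tilde f(\sqrt aZ)|^2}{(1+2\eps)a}\Big)\wedge b .
\]
The expression in parentheses is at least $\eps|Z|^2/(1+2\eps)$. Thus $U$ is a rate function, and $U=b$ for $|Z|^2\ge1/\eps$.

If $Z\in E(c/(1-\eps))$ and $|Z|^2\le1/\eps$, then \eqref{eq:crit2} applies to every $\lambda_iZ$. For large $a$ it gives $a^{-1}\log|\tilde f(\sqrt aZ)|^2\le(1+\eps)|Z|^2-1+2\eps$, and again $U(Z)=b$. Rescaling yields $\kappa_t\le c/((1-\eps)\sqrt b)$. Let $\eps\to0$.\qed

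\subsection{Proof of Lemma \ref{lem:remez}}

It suffices to show that $\limsup v_N(Z_N)\le\varphi(Z)$ whenever $Z_N\to Z$ in $O$. Fix $\eta>0$, and choose $\delta$ so that the relative ball of radius $2\delta$ about $Z$ lies in $O$ and $\varphi\le\varphi(Z)+\eta$ on it. Polar coordinates about $Z_N$ provide unit vectors $e_N$ in the real subspace such that the subharmonic functions
\[
 w_N(z):=\big(v_N(Z_N+ze_N)-\varphi(Z)-\eta\big)_+\qquad(|z|\le\delta)
\]
vanish on $(-\delta,\delta)$ outside sets of length $o(1)$. They are uniformly bounded. In either half-disc, $w_N$ is thus at most a constant times the harmonic measure of the exceptional set together with the semicircle. Hence $\limsup_Nw_N(z)=O(|z|/\delta)$ for nonreal $z$. The sub-mean value inequality on arbitrarily small circles and Fatou's lemma give $w_N(0)\to0$.\qed

\subsection{Proof of Lemma \ref{lem:holevo}}

We use the successive Gaussian measurements of \cite{YFG,Ning}. Let $(X,V)$ attain the Holevo bound at the given point $\theta_0$. A Gram representation gives an ancilla state and centered observables $\tilde X^i$ with $\Sigma(\tilde X)=V-\Sigma(X)$. The observables $A^i:=X^i\otimes I+I\otimes\tilde X^i$ have $\Sigma(A)=V$, so their commutators have mean zero at $\theta_0$.

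On $m$ copies with ancillas, let $F^i$ be the sum of the $A^i$ divided by $\sqrt m$. Measure $F^1,\dots,F^d$ in turn with Gaussian pointers of variance $\eta$, obtaining $y=(y^1,\dots,y^d)$. Averaged over its outcome, the $j$th measurement conjugates the state by $e^{i\tau_jF^j}$ with a Gaussian $\tau_j$ whose law does not depend on $m$. These are product unitaries. Given $\tau_1,\dots,\tau_{i-1}$, the variable $y^i$ is therefore pointer noise plus a normalized sum of i.i.d.~outcomes of a conjugate $A^i_\tau=A^i+O(|\tau|/\sqrt m)$. At $\theta_0$ the mean of $A_\tau^i$ is $O(|\tau|^2/m)$, because the first order term is a commutator.

Put $\nu(\theta):=E_\theta y$. It follows that at $\theta_0$, as $m\to\infty$,
\[
 E\|y\|^2\to\Tr V+d\eta,\qquad m^{-1/2}\nu'\to I,
\]
where $\nu'$ is the Jacobian. Fix $\eta$ small and $m$ large, and set $x_p:=p+\nu'(p)^{-1}(y-\nu(p))$. Since $\nu$ is $C^2$, the bias bound holds near $\theta_0$. By continuity, the variance bound holds there with $c_G^{(H)}(\theta_0)+\delta/2$ on the right side.

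It remains to note that $c_G^{(H)}$ is lower semicontinuous. Its minimizers $X^i$ can be taken to have zero compression to $\ker\rho_\theta$. They are then locally bounded, since the rank is constant, and their limits are locally unbiased.\qed

\section{Proofs of the results in Section \ref{sec:app}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:Dinv}}

Let $\lambda$ be the largest eigenvalue of $\Sigma(X)$. The map $\Gamma Z:=(\langle X^ig,Z\rangle)_i$ from $\hh$ to $\C^d$ has squared norm $\lambda$. Put
\[
 q(Z):=\sum_i(\Tr X^i\Pi(Z))^2=2|\Gamma Z|^2+2\re\sum_i(\Gamma Z)_i^2 .
\]
Then $\sum_kq(Z_k)/(2\lambda)$ is a rate function, and it is at least $c^2/\lambda$ on $E(c)$. Hence $\kappa^2\le\lambda$.

In the $\cD$-invariant case, choose a unit vector $v$ in the complex span of the $L_ig$ with $|\Gamma v|^2=\lambda$. Take the grid $K=1$, $t_1=1$. By \eqref{eq:D}, $\C v\subset W_1$, and $q(Z)=\|h(Z)\|^2$ on $W_1$. Let $U\le1$ be a rate function that equals one on $E(c)$. The function $U(zv)-q(zv)/(2\lambda)$ is bounded and superharmonic on $\{z:q(zv)<2c^2\}$, which is the interior of an ellipse or a strip. Its boundary value is $1-c^2/\lambda$ and its value at the origin is zero. The minimum principle gives $c^2\ge\lambda$.\qed

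\subsection{Proof of Theorem \ref{thm:dichotomy}}

In an eigenbasis of $\rho$ one sees that $[\rho,\rho']=0$ is equivalent to $[\rho,L]=0$. Theorem \ref{thm:Dinv} gives $\kappa\le J^{-1/2}$, with equality in this case. Suppose then that $[\rho,L]\ne0$.

Put $e:=Lg/\sqrt J$, and write $Z=ze+Z_\perp$ with $z=x+iy$ and $Z_\perp\perp e$. We have $\Tr L\,\Pi(Z)=2\sqrt Jx$, and $\Pi(ie)=i[L,\rho]/\sqrt J\ne0$. The real linear map $Z\mapsto Z_\perp$ is therefore injective on $\hh\cap\ker\Pi$. Consequently there is $b>0$ such that
\begin{equation}\label{eq:fibre}
 \Pi(Z)=h\rho'\quad\Longrightarrow\quad x=h\sqrt J/2\quad\text{and}\quad|Z_\perp|^2\ge by^2 .
\end{equation}
For $0<\eps<\min\{b/3,1/32\}$, let
\[
 w_0(Z):=|Z|^2+\re(z^2+\eps z^4)=|Z_\perp|^2+2x^2+\eps(|z|^4-8x^2y^2).
\]
On the cylinder $|z|^2\le1/(4\eps)$ we have $w_0\ge\eps|z|^4$, and so $w_0>2$ on its boundary. Hence the function $w$ equal to $w_0\wedge2$ inside the cylinder and to $2$ outside is a rate function. Under \eqref{eq:fibre}, and for $x^2\le1/2$,
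\[
 w_0\ge2x^2+\eps x^4+(b-6\eps x^2)y^2,\qquad\text{so}\qquad w\ge2x^2+\eps x^4 .
\]

For any grid, define
\[
 U(Z):=\sum_k\int_{t_{k-1}}^{t_k}w\big(\sqrt{\tau/\Delta_k}\,Z_k\big)\frac{d\tau}\tau .
\]
Each summand is an average of rescalings of $w$, so $U$ is a rate function. Let $Jc^2\le1$ and $Z\in E_k(c)$, with $h=h(Z)$. Keeping only $\tau\le2c^2/h^2\le t_k$, we obtain
\[
 U(Z)\ge\int_0^{2c^2/h^2}\Big(\frac{\tau Jh^2}2+\frac{\eps\tau^2J^2h^4}{16}\Big)\frac{d\tau}\tau=Jc^2+\frac{\eps J^2c^4}8 .
\]
The right side exceeds one for some $c<J^{-1/2}$ that does not depend on the grid.\qed

\subsection{Proof of Proposition \ref{prop:adaptive}}

Only Step 2 in the proof of Theorem \ref{thm:converse} changes. Take $K=1$, $t_1=1$, and $c<J^{-1/2}$. Suppose that $\delta_N(\theta)\to0$ and $P_\theta(A_N,\theta\in C_\infty)\ge p_0$ along a sequence. In a fixed compact subinterval of $(\sqrt2c,\sqrt{2/J})$ we can choose $h=h_N$ such that the event $B:=\{\theta_h\in C_{N^-}\setminus C_N\}$ satisfies
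\[
 P_\theta(B)\ge p_0-o(1),\qquad P_{\theta_h}(B)\le e^{-a+o(a)} .
\]
Let $m$ be the block size. By faithfulness, the conditional likelihood ratio of each block outcome is $1+h\sqrt{a/N}\,S+O(a/N)$, with a uniformly bounded score $S$ and a uniform remainder. The conditional variance of $S$ is at most $mJ$, by the SLD information inequality. Under $P_\theta$, the logarithm of $dP_\theta/dP_{\theta_h}$ up to time $N$ is thus a martingale of variance $O(a)$ plus a compensator that is at most $(Jh^2/2+o(1))a$. Hence
\[
 P_\theta(B)\le o(1)+e^{(Jh^2/2+o(1))a}P_{\theta_h}(B)\to0,
\]
a contradiction.\qed

\subsection{Proof of Theorem \ref{thm:pure}}

Rescale the parameter so that $J=1$ at the given point, and put $e:=Lg$. For a pure state $\Pi$ is injective on $\hh$, so $W_k$ is defined by $Z_j=\sqrt{\Delta_j}\,he/2$ for $j\le k$. Write $z=x+iy$. Call a continuous function $F\ge0$ on $\C$ \emph{admissible} if $F(0)=0$ and $\nabla^2F\le1$ as a distribution. This means that $ze/2\mapsto F(z)$ is a rate function.

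The proof shows that repeated reporting amounts to one further constraint on $F$: it must be nondecreasing along rays from the origin. Step 1 constructs a solution of the resulting free boundary problem. Steps 2 and 3 give the two inequalities.

\medskip\noindent\textbf{Step 1.}
For $\re\xi>0$, let
\[
 z(\xi):=\frac2\pi\int_0^1\frac{(1-\sigma^2)\,\xi^2}{\xi^2+\sigma^2}\,d\sigma
 =\frac2\pi\big[(\xi+\xi^3)\arccot\xi-\xi^2\big],\qquad x_0:=\frac4{3\pi}.
\]
This function extends continuously to the closed half-plane and to infinity. As $\xi$ runs through $[0,\infty]$, it increases from $0$ to $x_0$. As $\xi=i\sigma$ runs through $1\le\sigma\le\infty$, it decreases from $2/\pi$ to $x_0$. For $\xi=i\sigma$ with $0<\sigma<1$, it describes the arc
\begin{equation}\label{eq:arc}
 y=\sigma(1-\sigma^2),\qquad\frac xy=\frac2\pi\Big(\frac\sigma{1-\sigma^2}+\artanh\sigma\Big).
\end{equation}
Since $x/y$ increases from $0$ to $\infty$, the arc has a polar equation $|z|=\varrho(\phi)$, $0<\phi<\pi/2$. Thus $z(\xi)$ maps the boundary of the first quadrant bijectively onto a Jordan curve. By the argument principle and reflection, it maps the half-plane conformally onto a domain $\Omega$. This domain is the region enclosed by the arc and its mirror image, with the slit $[x_0,2/\pi]$ removed. Near the origin, $z=\xi+O(\xi^2)$.

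On $\Omega$ define
\[
 w:=y^2+2\re\int_0^z(\xi+\xi^3)\,dz,\qquad\text{so that}\quad\nabla^2w=2,\quad w_x-iw_y=2(\xi+\xi^3-iy).
\]
On the two arcs, \eqref{eq:arc} gives $\nabla w=0$, and hence $w=0$. On both sides of the slit $w_x=0$, and hence $w=0$ there too, except at the tip $x_0$. At infinity $z(\xi)$ has an even expansion $x_0-\frac4{15\pi}\xi^{-2}+\cdots$. It follows that
\[
 w=\frac{16}{15\pi}\re\xi+o(1)=O(|z-x_0|^{-1/2})\qquad(z\to x_0),
\]
where the constant of integration vanishes because $w=0$ on the slit.

We claim that $w\ge0$. Otherwise it has a critical point in $\Omega$. At such a point, with $\xi=\xi_1+i\xi_2$, the equation $\re(\xi+\xi^3)=0$ gives $\xi_1^2=3\xi_2^2-1>0$. Then
\[
 |y|=|\im(\xi+\xi^3)|=|\xi_2|(8\xi_2^2-2)>\frac2{3\sqrt3}=\max_{0\le\sigma\le1}\sigma(1-\sigma^2),
\]
which is impossible in $\Omega$.

Extend $w$ by zero. It is continuous except at $x_0$, it is $O(|z|^2)$ at the origin, and $\nabla^2w=2\cdot1_\Omega$ off the slit. Put
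\[
 F_*(z):=\int_0^1w(\lambda z)\frac{d\lambda}\lambda .
\]
The singularity at $x_0$ is uniformly integrable along rays, so $F_*$ is continuous. It is nondecreasing along rays, is $O(|z|^2)$ at the origin, and vanishes for $x\le0$. On $[x_0,\infty)$ it has a constant value $a_*$. Off this half-line,
\[
 \nabla^2F_*(z)=2\int_0^1\lambda\,1_\Omega(\lambda z)\,d\lambda\le1,
\]
with equality on $\Omega$. For large $|z|$, the function $F_*$ depends on $\phi$ alone. Its second derivative in $\phi$ is then $\varrho(\phi)^2$ on $(0,\pi/2)$, and it vanishes together with its first derivative at $\pi/2$. By \eqref{eq:arc}, $\varrho^2|d\phi|=y^2\,d(x/y)=(4/\pi)\sigma^2d\sigma$. Therefore
\[
 a_*=\int_0^{\pi/2}\phi\,\varrho(\phi)^2d\phi=\frac4\pi I_*,\qquad c_*^2=\frac{x_0^2}{2a_*}.
\]

\medskip\noindent\textbf{Step 2: $\kappa\le c_*$.}
The function $(F_*(z)+F_*(-z))\wedge a_*$ is admissible. Off the half-lines $\{x\in\R:|x|\ge x_0\}$ this follows from Step 1. On them the function attains its maximum, so $|z|^2/4$ minus the function satisfies the sub-mean value inequality there as well. After rescaling, we have an admissible $F$ that is nondecreasing along rays and equals one for real $|x|\ge\sqrt2c_*$.

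We use the following consequence of the Ohsawa--Takegoshi theorem \cite{OT,Ohsawa}. Let $V\subset V'$ be finite dimensional complex Hilbert spaces, $\varphi$ a continuous psh function on $V'$, and $\eta>0$. A holomorphic function $f$ on $V$ has an extension with $\int_{V'}|f|^2e^{-\varphi-\eta|\zeta|^2}\le\Lambda\int_V|f|^2e^{-\varphi}$, where $\Lambda$ depends only on $\eta$ and the dimension. For $V=\{0\}$ the last integral means evaluation at $0$.

Fix a grid. Let $V_0:=\hh^K$, $V_{K+1}:=\{0\}$, and for $1\le k\le K$ put
\begin{gather*}
 V_k:=\{Z:\exists z\in\C\ \ Z_j=\sqrt{\Delta_j}\,ze/2\text{ for }j\le k\},\\
 s_k(Z):=\frac2{\sqrt{t_k}}\sum_{j\le k}\sqrt{\Delta_j}\,\langle e,Z_j\rangle,\qquad
 \varphi_k(\zeta):=|\zeta|^2-aF(s_k(\zeta)/\sqrt a).
\end{gather*}
Let $\varphi_0:=|\zeta|^2$. The spaces $V_k$ decrease, and the $\varphi_k$ are psh. On $V_k$ we have $s_j=\sqrt{t_j}\,z$ for $j\le k$. Monotonicity along rays thus gives $\varphi_k\le\varphi_{k-1}$ on $V_k$.

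Extend the value $1$ at the origin successively to $V_K,V_{K-1},\dots,V_0$, with $\eta=\eps/(K+1)$. When extending to $V_k$, use the weight $\varphi_k+(K-k)\eta|\zeta|^2$. We obtain an entire function $f_a$ with $f_a(0)=1$ and
\[
 \sup_a\int_{V_k}|f_a|^2e^{-\varphi_k-\eps|\zeta|^2}<\infty\qquad(0\le k\le K).
\]
The case $k=0$ is \eqref{eq:crit1}. The sub-mean value inequality on unit balls of $V_k$ gives
\[
 a^{-1}\log|f_a(\sqrt aZ)|^2\le(1+\eps)|Z|^2-F(s_k(Z))+o(1),
\]
locally uniformly in $Z\in V_k$. Since $F\circ s_k=1$ on $E_k(c_*)$, Lemma \ref{lem:crit} yields $\kappa_t\le c_*$.

\medskip\noindent\textbf{Step 3: $\kappa\ge c_*$.}
Suppose that $\kappa<c<c_*$. For $q\in(1,2)$ and an integer $K$, take the grid $t_k=q^{2k}$, $1\le k\le K$. Let $U$ be the function of Lemma \ref{lem:flat}, truncated at one, and define
\[
 F_k(z):=\inf\{U(Z):Z_j=\sqrt{\Delta_j/t_k}\,ze/2\text{ for }j\le k\}.
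\]
Since $U$ is uniformly continuous, $F_k$ is continuous. The function $|z|^2/4-F_k$ is a supremum of subharmonic functions, so $F_k$ is admissible. Moreover $F_k=1$ on $[\sqrt2c,\infty)$, and $F_k(z)\le F_{k+1}(qz)$. Average over $k$ and rescale. With $b:=x_0^2/(2c^2)>a_*$, we obtain an admissible $F$ such that
\begin{equation}\label{eq:almost}
 F=b\ \text{ on }[x_0,\infty),\qquad F(z/q)\le F(z)+b/K .
\end{equation}

We claim that, for any $\eta>0$, one can choose $q$ and $K$ so that $F\ge F_*-\eta$ on $\Omega$. Let $\overline\Omega\subset\{|z|<R\}$ and let $\delta>0$ be small. Let $z_0$ maximize
\[
 v(z):=F_*(z)+\delta^2/|z|-F(z)
\]
on the annulus $\delta\le|z|\le R$. If $|z_0|\le2\delta$ or $z_0\in[x_0,\infty)$, then $v(z_0)\le O(\delta)$. We exclude the other cases. The point $z_0$ cannot lie in $\Omega\cap\{|z|>2\delta\}$, where $v$ is strictly subharmonic. In the remaining case $w(z_0)=0$, and $z_0$ is bounded away from $x_0$. Uniform continuity of $w$ away from $x_0$ gives $F_*(z_0)-F_*(z_0/q)=o(q-1)$, uniformly as $q\downarrow1$. By \eqref{eq:almost},
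\[
 v(z_0/q)-v(z_0)\ge\delta^2(q-1)/R-o(q-1)-b/K .
\]
This is positive for $q$ close to one and then $K$ large, a contradiction. Thus $F\ge F_*-O(\delta)$ on the annulus. The same holds for $|z|<\delta$ because $F\ge0$, and the claim follows.

Now $F-F_*+\eta$ is nonnegative and superharmonic on $\Omega$, and it is at least $b-a_*$ on the slit. It therefore dominates $b-a_*$ times the harmonic measure of the slit, which is $(2/\pi)\re\arctan\xi$. For small $z$ with $|\arg z|\le\pi/4$, this harmonic measure is at least $|z|/4$. On the other hand, admissibility bounds the mean of $F$ over the circle $|z|=r$ by $r^2/4$. For all small $r$ and all $\eta>0$, we conclude that
\[
 \frac14\Big(\frac{(b-a_*)\,r}4-\eta\Big)\le\frac{r^2}4 .
\]
Letting $\eta\to0$ and then $r\to0$ contradicts $b>a_*$.\qed

\end{document}
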